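# How many plants can share a network with bounded data losses? Static and acknowledged scheduling of fast-sampled single-input plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ linear plants receive their inputs over $M$ channels, each of which may lose up to $\ell$ consecutive packets. We ask how large $N$ can be when the scheduling logic and the controllers are designed together. Let the plants be single-input, drawn from a finite family of stabilizable continuous-time models and sampled with period $\delta$, and put $\Delta=(\ell+1)\delta$. If the unstable eigenvalues are real, static scheduling has a sharp threshold at $\sum_iH_i=(1+o(1))\,M\ln(1/\Delta)/\Delta$ as $\Delta\to0$. Here $H_i$ is the sum of the unstable eigenvalues of plant $i$ *with the largest one left out*. Below the threshold, a periodic logic and constant gains stabilize every plant. Above it, no static logic works, whatever causal controllers are used. For complex eigenvalues we locate the threshold within a constant factor and show that the formula can fail. Acknowledgements remove the threshold. For stabilizable discrete-time plants with any number of inputs and at most $d$ non-Schur eigenvalues each, under a root-of-unity condition, a network is stabilizable with acknowledgements if and only if all its subnetworks of at most $\ell(d-1)$ plants are.

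## 1. Introduction

In a Networked Control System (NCS), several feedback loops compete for a few communication channels. A *scheduling logic* decides which plants are served in each time slot, and the others run in open loop. A *static* logic is fixed offline. It needs no feedback from the network, but it cannot tell which packets arrived. Two basic design questions are how many plants a given network can hold, and how much is given up by doing without acknowledgements.

For ideal channels, stabilizing static logics have been built from common Lyapunov functions [1] and from cycles on a weighted graph [2]. If the inputs are also free, the plants can be steered to zero in finite time [3]. For random losses, [4] gives matrix conditions for stability under a logic of prescribed period, and [5] derives limits on the loss probabilities under periodic transmission. For bounded losses, [6] studies schedules that preserve invariant sets, and [7] decides controllability of one plant when the input may depend on the entire loss signal. Sufficient conditions for robustness to the related phenomenon of sampling jitter appear in [8].

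Our starting point is Dasgupta [9], who considers static logics for channels that lose at most $\ell$ consecutive packets and return no acknowledgement. That paper proposes a sufficient condition for given gains, and leaves open the co-design of the gains and the logic. To our knowledge, no matching upper and lower bounds on the number of plants are known in this model.

We solve the co-design problem to leading order for fast-sampled single-input plants with real unstable eigenvalues. Our contributions are as follows.

(a) For single-input plants from a finite family and small $\Delta$, we construct a periodic logic and constant gains whenever $\sum_iH_i\le M(\ln(1/\Delta)-C)/\Delta$.

(b) We prove a converse for all static logics, periodic or not, and all causal controllers, including nonlinear and centralized ones. It matches (a) to leading order if the unstable eigenvalues of each plant are real or number at most two. Otherwise it matches within a constant factor.

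(c) With acknowledgements, and under a root-of-unity condition, we reduce stabilizability of a network of any size to that of subnetworks of bounded size. For fixed $\ell$ and all small $\delta$ outside a countable set, one channel then supports arbitrarily many of the plants in (a).

The converse is a volume argument, in the tradition of the data-rate theorems [10, 11]. Our packets carry real numbers, however. The limit comes from not knowing *when* an input will act, and the relevant volume omits the fastest mode. The general idea that uncertain actuation behaves like a finite rate is developed in [12].

Section 2 states the problem and Section 3 collects the tools. The results are in Section 4, followed by an example in Section 5 and concluding remarks in Section 6. The longer proofs are in Section 7.

*Notation.* $\mathbb N_0=\{0,1,2,\dots\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the maximum absolute column sum, and $e_k$ for the coordinate vectors. The set $\operatorname{aco}S$ is the convex hull of $S\cup(-S)$. Divided differences, with repeated nodes allowed, are written $f[z_1,\dots,z_k]$. The letter $C$ denotes positive constants that depend only on the family $\mathcal F$ introduced below and may change from line to line. We write $a\asymp b$ if $a/C\le b\le Ca$.

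## 2. Problem statement

The plants are
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad i=1,\dots,N,\quad t\in\mathbb N_0. \tag{1}$$
In slot $t$, the scheduling logic $\gamma(t)$ assigns to each of the $M$ channels at most one plant, and no plant gets two channels. The loss signal $\kappa=(\kappa_1,\dots,\kappa_M)$ has $\kappa_j(t)=1$ if channel $j$ fails in slot $t$, and $\kappa_j(t)=0$ otherwise. It is *admissible* if no $\kappa_j$ contains $\ell+1$ consecutive ones, where $\ell\ge1$. A plant that is not served, or whose packet is lost, has $u_i(t)=0$.

A logic is *static* if $\gamma(t)$ depends only on $t$. It is *acknowledged* if $\gamma(t)$ may also depend on $\kappa(0),\dots,\kappa(t-1)$. Write $x=(x_1,\dots,x_N)$. Controllers are *causal* if the inputs sent in slot $t$ are functions of $x(0),\dots,x(t)$ and $\kappa(0),\dots,\kappa(t-1)$. The simplest ones send $K_ix_i(t)$ with constant gains $K_i$. This is the network model of [9], except that a channel may idle. We also do not require $A_i+B_iK_i$ to be Schur stable.

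**Definition 1.** A logic and controllers *stabilize* the NCS if there is a class $\mathcal{KL}$ function $\beta$ such that $\|x(t)\|\le\beta(\|x(0)\|,t)$ for all $x(0)$, all $t$ and all admissible $\kappa$.

**Problem 1.** Given the plants, $M$ and $\ell$, determine whether some static logic and some causal controllers stabilize the NCS, and construct them if so. Do the same for acknowledged logics.

Except in Theorem 2, the plants are sampled versions of continuous-time models. Fix a finite family $\mathcal F$ of stabilizable real single-input pairs $(F,g)$ with $F$ not Hurwitz. Plant $i$ has a model $(F_i,g_i)\in\mathcal F$, and
$$A_i=e^{F_i\delta},\qquad B_i=\int_0^\delta e^{F_is}g_i\,ds,$$
where $\delta$ is the slot length. We put
$$\Delta=(\ell+1)\delta,\qquad L=\ln(1/\Delta).$$
Thus $\Delta$ is the shortest time in which a channel guarantees a delivery.

## 3. Preliminaries

### 3.1 Loads and a normal form

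Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F$ with nonnegative real part, listed with multiplicity in order of decreasing real part. Those with positive real part are called *unstable*.

**Definition 2.** The *load* $H$ and the *lower load* $G$ of the model are
$$H=\sum_{k=2}^d\operatorname{Re}\lambda_k,\qquad 
G=\begin{cases}H&\text{if all unstable eigenvalues are real,}\\ \operatorname{Re}\lambda_2&\text{otherwise.}\end{cases}$$

We have $G\le H\le(d-1)G$. Also $G=H$ if there are at most two unstable eigenvalues.

An exponentially decaying input produces an exponentially decaying response in the Hurwitz part of a model. We therefore discard that part and keep the notation $(F,g)$ for the rest, which is controllable. For small $\delta$, the matrix $\Phi=\int_0^\delta e^{-Fs}ds$ is invertible. It commutes with $F$, and $B=A\Phi g$. In the coordinates $y=\Phi^{-1}x$, the plant becomes
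$$y(t+1)=e^{F\delta}\bigl(y(t)+g\,u(t)\bigr). \tag{2}$$

Controllable single-input pairs with the same characteristic polynomial are similar. So we may take $g=e_d$ and $F$ upper bidiagonal, with ones above the diagonal and the eigenvalues on the diagonal in any chosen order. This change of coordinates is real if the eigenvalues are.

### 3.2 Two known results

**Fact 1** ([13, Theorem 3.1 and formula (9)]). For real $\lambda_1>\dots>\lambda_d$ and $t_1<\dots<t_d$, the quantity $|\det[e^{-\lambda_jt_k}]|\big/\prod_{j<k}(\lambda_j-\lambda_k)$ lies between two positive multiples, depending only on $d$, of
$$e^{-\sum_k\lambda_kt_k}\prod_{j<k}\frac{t_k-t_j}{1+(\lambda_j-\lambda_k)(t_k-t_j)}. \tag{3}$$

In the bidiagonal form with diagonal $\lambda_1,\dots,\lambda_d$, the $k$-th entry of $e^{-Ft}g$ is the divided difference of $\lambda\mapsto e^{-\lambda t}$ at $\lambda_k,\dots,\lambda_d$. The quantity in Fact 1 therefore equals $|\det[e^{-Ft_1}g,\dots,e^{-Ft_d}g]|$. By continuity, this determinant is comparable to (3) also when eigenvalues repeat.

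**Fact 2** (Skolem–Mahler–Lech [14]). For a real matrix $A$ and vectors $b,c$, the set $\{t\in\mathbb N_0:c^\top A^tb=0\}$ is a union of a finite set and finitely many infinite arithmetic progressions.

Fact 2 was applied to systems with data losses in [7].

## 4. Main results

**Theorem 1.** There are $C,\Delta_0>0$, depending only on $\mathcal F$, such that the following holds for all $N,M,\ell\ge1$ and all $\delta$ with $\Delta\le\Delta_0$.

(a) If
$$\sum_{i=1}^NH_i\le\frac M\Delta\,(L-C), \tag{4}$$
then a periodic static logic and constant gains stabilize the NCS exponentially. They are obtained from Algorithm 1.

(b) If some static logic and some causal controllers stabilize the NCS, then
$$\sum_{i=1}^NG_i\le\frac M\Delta\,(L+\ln L+C). \tag{5}$$

**Corollary 1.** Consider copies of one stabilizable single-input model whose unstable eigenvalues are real or number at most two. If $H>0$, the largest number of copies that a static logic can stabilize is
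$$\frac{M}{H\Delta}\Bigl(\ln\frac1\Delta+O\Bigl(\ln\ln\frac1\Delta\Bigr)\Bigr)\qquad(\Delta\to0).$$
If $H=0$ and $\Delta$ is small, one channel supports any number of copies.

In particular, for such plants, nonlinear, time-varying or centralized control gains nothing to leading order over constant gains.

### 4.1 On designing the logic and the gains

A *window* is a block of $\ell+1$ consecutive slots on one channel. We give a plant one window every $\tau$ time units, and use the classical deadbeat gain for the period $\tau$. Let
$$V_\tau=[\,g,\ e^{-F\tau}g,\ \dots,\ e^{-(d-1)F\tau}g\,].$$

**Lemma 1.** Let $\tau\ge\Delta$ be a multiple of $\delta$ such that $V_\tau$ is invertible and
$$2d\,\Delta\,\|V_\tau^{-1}FV_\tau\|_1<\ln2. \tag{6}$$
Suppose that plant (2) is served in one window every $\tau/\delta$ slots and at no other time, with $u=-e_1^\top V_\tau^{-1}y$. Then it is exponentially stable, uniformly over admissible loss signals.

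*Proof.* Use the columns of $V_\tau$ as a basis and put $\hat F=V_\tau^{-1}FV_\tau$. A delivered packet applies the projection $\Pi=I-e_1e_1^\top$. The matrix $S=e^{\hat F\tau}\Pi$ sends $e_1$ to $0$ and $e_{k+1}$ to $e_k$. Hence $S^d=0$, $S\Pi=S$, and $\|S\|_1,\|\Pi\|_1\le1$.

Let the deliveries in a window occur at times $r_1<\dots<r_m<\Delta$ after its start. Admissibility gives $m\ge1$. The transition to the start of the next window is
$$e^{-\hat Fr_m}\,S\,e^{\hat F(r_m-r_{m-1})}\,\Pi\cdots\Pi\,e^{\hat Fr_1}.$$
The absolute values of the times in the exponents add up to at most $2\Delta$. Multiply $d$ such transitions and expand all the exponentials. The term of order zero is $S^d=0$. The other terms have total norm at most $e^{2d\Delta\|\hat F\|_1}-1<1$. ∎

**Lemma 2.** For each model there are $c_0,C_0,s_0>0$ such that every interval $[s,s+2]$ with $s\ge s_0$ contains an interval of length $c_0$ on which $V_\tau$ is invertible and $\|V_\tau^{-1}FV_\tau\|_1\le C_0e^{H\tau}$.

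The two lemmas allow a plant to wait about $L/H$ time units between windows.

> **Algorithm 1: co-design of the logic and the gains**
>
> *Step I.* Put $Q=\lceil L\rceil$ and divide time into frames of duration $Q\Delta$. A *cell* is a channel together with one of the $Q$ window positions in a frame. There are $QM$ cells.
>
> *Step II.* For each model $\nu\in\mathcal F$, choose a multiple $\tau_\nu$ of $Q\Delta$ that satisfies (6), as specified in Section 7.2. Give its plants the gain of Lemma 1.
>
> *Step III.* Split the plants of model $\nu$ into as few groups as possible of size at most $p_\nu=\tau_\nu/(Q\Delta)$. Give each group its own cell. Serve its members there in turn, with a period of $p_\nu$ frames, leaving unused turns idle.

### 4.2 The channel share that a plant needs

For a static logic, let $\rho_i$ be the lower limit, as $t\to\infty$, of the fraction of the first $t$ slots in which plant $i$ is served.

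**Lemma 3.** If $\Delta$ is small enough, and a static logic and causal controllers stabilize the NCS, then
$$\rho_i\ge\frac{G_i\,\Delta}{L+\ln L+C}\qquad\text{for every }i.$$

Since $\sum_i\rho_i\le M$, this gives Theorem 1(b). The difficulty is that the logic is arbitrary. It may space the windows unevenly, or merge them into long runs. We show that a run can enlarge a suitable $(d-1)$-dimensional volume of recoverable states by a factor of about $1/\Delta$ only once. Each further window in the run contributes a bounded factor.

With oscillating modes, a logic can tune its period to the oscillation. Thus $G$ cannot be replaced by $H$ in (5).

**Proposition 1.** Consider a controllable single-input model with eigenvalues $2$ and $1\pm\mathrm i$, so that $H=2$ and $G=1$. For small $\Delta$, any $N\le M(L-C)/\Delta$ copies can be stabilized by a periodic static logic and constant gains.

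**Remark 1.** The contractive cycles of [9] cannot approach (4). For plant $i$, their defining inequality reads
$$T_{\rm on}\ln\alpha_s+(\ell+1)T_{\rm off}\ln\alpha_u<0.$$
Here $T_{\rm on}$ and $T_{\rm off}$ are the sums of the $T$-factors of the vertices that do and do not serve the plant. In the notation of [9], $\alpha_s=\lambda_{i_s}\mu_{i_si_u}\mu_{i_ui_s}$ and $\alpha_u=\lambda_{i_u}$. These numbers bound $\|A_i+B_iK_i\|^2$ and $\|A_i\|^2$ in a common inner-product norm.

Suppose that every plant has one input and at least two unstable eigenvalues. Since $B_iK_i$ has rank at most one, $\|A_i+B_iK_i\|$ is at least the second singular value of $A_i$. Weyl's product inequality then gives $\alpha_s\alpha_u>1$. Hence $T_{\rm on}>(\ell+1)T_{\rm off}$ for every plant, and $N<M(\ell+2)/(\ell+1)$ for all gains and all $\delta$.

We do not use that test, which also omits the growth during the lost slots of a served plant. For instance, $A_i=2$, $A_i+B_iK_i=1/5$, $N=2$ and $M=\ell=1$ pass it with unit $T$-factors, yet the state can grow by $8/5$ per period.

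### 4.3 Scheduling with acknowledgements

The next result involves no sampling limit and allows any number of inputs. The *non-Schur part* of a state is its component in the generalized eigenspaces of the eigenvalues of modulus at least one.

**Theorem 2.** Let the pairs $(A_i,B_i)$ in (1) be stabilizable, and let $d\ge1$. Suppose that each $A_i$ has at most $d$ eigenvalues of modulus at least one, counted with multiplicity, and that no ratio of two distinct such eigenvalues of $A_i$ is a root of unity.

(a) An acknowledged logic on one channel, with inputs linear in the states, brings the non-Schur parts of all but at most $\ell(d-1)$ plants exactly to zero. The time needed does not depend on $x(0)$ or $\kappa$.

(b) The NCS can be stabilized by an acknowledged logic if and only if every set of at most $\ell(d-1)$ of its plants can be so stabilized over the same $M$ channels.

The idea is to prepare $\ell+1$ plants so that each needs one particular slot of a window. The channel cannot fail all of them, and the acknowledgement tells the logic which plant has made progress.

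**Corollary 2.** Fix $\mathcal F$ and $\ell$. For all sufficiently small $\delta$ outside a countable set, every NCS with models in $\mathcal F$, of any size, can be stabilized over one channel by an acknowledged logic. The exceptional set is empty if all eigenvalues with nonnegative real part are real.

*Proof.* For $\lambda_j\ne\lambda_k$, the number $e^{(\lambda_j-\lambda_k)\delta}$ is a root of unity for at most countably many $\delta>0$, and for none if both eigenvalues are real. Let $d$ be the largest dimension in $\mathcal F$. For small $\delta$, every single plant and every set of at most $\ell(d-1)$ plants satisfies (4) with $M=1$. Apply Theorems 1(a) and 2(b). ∎

## 5. Numerical example

Take $F=\operatorname{diag}(2,1)$, $g=(1,1)^\top$, $M=\ell=1$ and $\delta=5\cdot10^{-4}$. Then $H=1$ and $\Delta=10^{-3}$. With $z=e^{-\tau}$,
$$V_\tau^{-1}FV_\tau=\begin{pmatrix}2+\dfrac z{1-z}&\dfrac{z^2}{1-z}\\[2mm]-\dfrac1{z(1-z)}&2-\dfrac1{1-z}\end{pmatrix}.$$
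For $\tau=5.1$, this matrix has norm below $167.1$. The left side of (6) is then below $0.669<\ln2$. So a round robin with constant gains stabilizes $\tau/\Delta=5100$ plants on one channel. The leading term in Corollary 1 is $L/\Delta\approx6908$.

By Remark 1, no contractive cycle exists even for two of these plants. By Theorem 2, with $\ell(d-1)=1$, acknowledgements allow any number of them.

## 6. Concluding remarks

For fast-sampled single-input plants with real unstable eigenvalues, a statically scheduled channel carries a total load of about $\ln(1/\Delta)/\Delta$. With acknowledgements, under the conditions of Corollary 2, it carries any load.

These are limits of stabilizability for exactly known models. Designs near them have large transients: in Section 5, a state can grow by a factor of about $e^{10}$ before it is first served. The sharp static constant remains open for general complex spectra and for multi-input plants. We also do not know whether the number $\ell(d-1)$ in Theorem 2 is optimal.

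## 7. Proofs of our results

### 7.1 Proof of Lemma 2

Put $Z=e^{-F\tau}$ and $z_k=e^{-\lambda_k\tau}$, so that $|z_1|\le\dots\le|z_d|\le1$. For $\eta\in(0,1/6)$, call $\tau\ge1$ *separated* if
$$|z_j-z_k|\ge3\eta\max(|z_j|,|z_k|)\quad\text{whenever }\lambda_j\ne\lambda_k.$$
Pairs with different real parts satisfy this for all large $\tau$. For a pair with $\lambda_j-\lambda_k=\mathrm i\omega\neq0$, it reads $|1-e^{\mathrm i\omega\tau}|\ge3\eta$.

The measure of $\{\tau\in[s,s+1]:|1-e^{\mathrm i\omega\tau}|<4\eta\}$ tends to zero with $\eta$, uniformly in $s$. Fix $\eta$ so small that these finitely many sets never cover $[s,s+1]$. The functions $e^{\mathrm i\omega\tau}$ are Lipschitz. So for large $s$, the interval $[s,s+2]$ contains an interval of fixed length $c_0$ of separated values.

Let $\tau$ be separated. The discs $|z-z_k|\le\eta|z_k|$ belonging to distinct eigenvalues are disjoint. On the $k$-th disc define $f(z)=\lambda_k-\tau^{-1}\log(z/z_k)$. Then $|f|\le C$, and $f(e^{-\lambda\tau})=\lambda$ near each eigenvalue. Hence $f(Z)=F$, and Newton's interpolation formula gives
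$$F=\sum_{k=1}^df[z_1,\dots,z_k]\prod_{j<k}(Z-z_jI).$$
Thus $F$ is a polynomial in $Z$, so $g$ is cyclic for $Z$ and $V_\tau$ is invertible. The matrix $V_\tau^{-1}ZV_\tau$ is a companion matrix with eigenvalues in the closed unit disc, so its norm is at most $2^d$. Therefore
$$\|V_\tau^{-1}FV_\tau\|_1\le C\max_k|f[z_1,\dots,z_k]|. \tag{7}$$

The divided difference in (7) is the sum, over the boundaries of the distinct discs, of
$$\frac1{2\pi\mathrm i}\oint\frac{f(z)\,dz}{(z-z_1)\cdots(z-z_k)}.$$
On the circle about $z_a$ we have $|z-z_j|\ge\eta\max(|z_a|,|z_j|)$ for all $j$. The bound for $j=1$ cancels the length $2\pi\eta|z_a|$ of the circle. The remaining factors give
$$|f[z_1,\dots,z_k]|\le\frac C{|z_2\cdots z_k|}\le Ce^{H\tau}.\qquad∎$$

### 7.2 Proof of Theorem 1(a)

Let $N_\nu$ be the number of plants of model $\nu$. With $C_1>0$ to be chosen, put
$$s_\nu=\begin{cases}(L-C_1)/H_\nu&\text{if }H_\nu>0,\\ s_0+N_\nu Q\Delta&\text{if }H_\nu=0.\end{cases}$$
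For small $\Delta$ we have $s_\nu\ge s_0$ and $Q\Delta<c_0$. So some multiple $\tau_\nu$ of $Q\Delta$ in $[s_\nu,s_\nu+2]$ satisfies the bound of Lemma 2.

The left side of (6) is at most $2dC_0e^{2H_\nu-C_1}$ if $H_\nu>0$, and at most $2dC_0\Delta$ if $H_\nu=0$. Thus (6) holds for every model once $C_1$ is large and $\Delta$ is small.

A model of load zero needs at most one cell. Take $C=C_1+|\mathcal F|$ in (4). The number of cells needed is then
$$\sum_\nu\Bigl\lceil\frac{N_\nu}{p_\nu}\Bigr\rceil\le|\mathcal F|+\frac{Q\Delta}{L-C_1}\sum_iH_i\le|\mathcal F|+QM-\frac{QM|\mathcal F|}{L-C_1}\le QM.$$
So Step III can be carried out, and Lemma 1 applies to every plant. ∎

### 7.3 Proof of Lemma 3

Fix a plant with $G>0$ and drop its index. Keep only its unstable modes, so that now $\operatorname{Re}\lambda_d>0$ and $d\ge2$. By Definition 1, $y(t)$ is bounded uniformly in $t$, in admissible $\kappa$, and in $\|x(0)\|\le1$.

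**Step 1: a class of loss signals.** A *run* is a maximal interval of slots in which the plant is served. It is *long* if it has at least $\ell+1$ slots. Put
$$q=\lfloor(\ell+1)/2\rfloor,\qquad h=q\delta\in[\Delta/3,\Delta/2].$$
We refer to slot $nq$ as *grid point* $n$. Call $n$ *active* if the grid points $n$ and $n+1$ lie in the same long run. Let $\mathcal D$ be the class of loss signals with these properties:

- A channel fails only while it serves this plant.
- The plant receives packets only at grid points.
- For every active $n$, it receives a packet at $n$ or at $n+1$, or at both.

These signals are admissible. Indeed, $\ell+1\ge2q$ consecutive failures on a channel would lie in a long run and would cover two consecutive grid points.

Let $a(T)$ be the number of active $n<T$. Let $b(T)$ be the number of maximal intervals of consecutive active integers that meet $[0,T)$. We shall prove that, for $0<\theta\le1$ and all $T$,
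$$(G-d\theta)\,Th\le b(T)\ln\frac1{\theta h}+C\,a(T)+C', \tag{8}$$
where $C'$ may depend on everything except $T$.

To see that (8) suffices, let $\sigma(T)$ count the served slots among the first $Tq+\ell+1$. Each active $n$ accounts for $q$ served slots, so $a(T)\le\sigma(T)/q$. Distinct maximal intervals come from distinct long runs, so $b(T)\le\sigma(T)/(\ell+1)$. Also $\liminf\sigma(T)/(Tq)=\rho$. Dividing (8) by $Th$ and taking $\theta=1/L$ gives
$$G-\frac dL\le\frac\rho\Delta\,(L+\ln L+C).$$
The left side is at least $G(1-C/L)$. The lemma follows after enlarging $C$.

**Step 2: determinant estimates.** In Steps 2–5 the eigenvalues are real, so $G=H$. Use the bidiagonal form with diagonal $\lambda_1\ge\dots\ge\lambda_d$. Let $\pi$ delete the first coordinate, and put $v_n=e^{-Fnh}g$. For sets of integers of sizes $d$ and $d-1$, respectively, define
$$D(J)=|\det[v_m]_{m\in J}|,\qquad W(I)=|\det[\pi v_m]_{m\in I}|.$$
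Estimate (3) applies to $D$ with $\lambda_1,\dots,\lambda_d$, and to $W$ with $\lambda_2,\dots,\lambda_d$. In particular, none of these determinants vanishes. We need two further consequences.

**(D1)** If the increasing enumerations of $J$ and $J'$ differ by at most one in each position, then $D(J)\asymp D(J')$.

Indeed, each difference $t_k-t_j$ in (3) changes by a factor of at most three, and the exponential changes by a bounded factor.

**(D2)** Let $m\in I\subset\{n+2,n+3,\dots\}$ with $|I|=d-1$, and put $I_m=\{n+1\}\cup(I\setminus\{m\})$. Then
$$\frac{W(I_m)}{W(I)}\le C\,(m-n)\,\frac{D(\{n\}\cup I_m)}{D(\{n\}\cup I)}.$$

To prove this, let $s_2<\dots<s_d$ be the numbers $(j-n)h$ for $j\in I$, and put $\psi_k(s)=s/(1+(\lambda_1-\lambda_k)s)$. By (3),
$$\varphi(I):=\frac{D(\{n\}\cup I)}{W(I)}\asymp e^{-\lambda_1nh}\prod_{k=2}^d\psi_k(s_k).$$
The same estimate applies to $I_m$. If $s_r=(m-n)h$, we obtain
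$$\frac{\varphi(I)}{\varphi(I_m)}\asymp\frac{\psi_r(s_r)}{\psi_2(h)}\prod_{k=2}^{r-1}\frac{\psi_k(s_k)}{\psi_{k+1}(s_k)}.$$
Each function $\psi_k/\psi_{k+1}$ is nondecreasing. Replacing $s_k$ by $s_r$ in the product and telescoping bounds the right side by $\psi_2(s_r)/\psi_2(h)\le s_r/h=m-n$. This proves (D2).

**Step 3: polytopes that contain the states.** Put $\xi_n=e^{-Fnh}y(nq)$. Under a signal in $\mathcal D$, we have $\xi_{n+1}=\xi_n+uv_n$, where $u$ is the input applied at grid point $n$.

Let $X_n$ be the set of values of $\xi_n$ over all $\|x(0)\|\le1$ and all signals in $\mathcal D$ with no delivery at $n$. The set $X_0$ contains a ball about the origin. By causality, changing a signal from grid point $n$ onwards does not change $\xi_n$.

If $n$ is inactive, the delivery at $n+1$ can also be withheld, so $X_n\subset X_{n+1}$. If $n$ is active, we can deliver at $n$ and withhold at $n+1$. We can instead withhold at $n$, deliver at $n+1$ and withhold at $n+2$. In every case, delivering at all later served grid points completes the signal to one in $\mathcal D$. So for active $n$ and $\xi\in X_n$ there are $u,u'$ with
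$$\xi+uv_n\in X_{n+1},\qquad\xi+u'v_{n+1}\in X_{n+2}. \tag{9}$$

Fix $T$. Going backwards from $n=T$, we construct polytopes
$$P_n=\operatorname{aco}\{w_{n,m}v_m:m>n\}\ \supset\ X_n\cup X_{n+1},$$
each with finitely many nonzero weights $w_{n,m}\ge0$. The state $y$ is uniformly bounded and $v_1,\dots,v_d$ is a basis. We can therefore start with
$$P_T=\operatorname{aco}\{wv_{T+1},\dots,wv_{T+d}\},$$
where $w>0$ does not depend on $T$.

For inactive $n<T$, put $P_n=P_{n+1}$, with the same weights. For active $n<T$, put
$$R_n=\max\{R:Rv_{n+1}\in P_{n+1}+\mathbb Rv_n\},\qquad P_n=3\operatorname{aco}\bigl(P_{n+1}\cup\{R_nv_{n+1}\}\bigr).$$
Here $0<R_n<\infty$, the old weights are tripled, and $w_{n,n+1}=3R_n$. Both points in (9) lie in $P_{n+1}$. Subtracting them gives $|u'|\le2R_n$. Hence $\xi=(\xi+u'v_{n+1})-u'v_{n+1}\in P_n$, as required.

For active $n$, apply Carathéodory's theorem to the image of $R_nv_{n+1}$ in $\mathbb R^d/\mathbb Rv_n$. It is a boundary point of the image of $P_{n+1}$, so
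$$R_nv_{n+1}=c\,v_n+\sum_{m\in I}c_mv_m,\qquad\sum_{m\in I}\frac{|c_m|}{w_{n+1,m}}\le1, \tag{10}$$
for some $I\subset\{n+2,n+3,\dots\}$ with $|I|\le d-1$. Any $d$ of the vectors $v_m$ are independent, so $|I|=d-1$. Cramer's rule and (D1) give
$$|c_m|=R_n\frac{D(\{n\}\cup I_m)}{D(\{n\}\cup I)},\qquad|c|=R_n\frac{D(\{n+1\}\cup I)}{D(\{n\}\cup I)}\asymp R_n. \tag{11}$$

**Step 4: inside a run, the polytope grows by a bounded factor.** Suppose that $n$ and $n+1$ are active and $n+1<T$. We claim that
$$R_nv_{n+1}\in C\,P_{n+1}. \tag{12}$$
Equation (10) at the index $n+1$ has the form $R_{n+1}v_{n+2}=c'v_{n+1}+p$, with $p\in P_{n+2}$ and $|c'|\asymp R_{n+1}$. Hence $R_{n+1}v_{n+1}\in CP_{n+1}$. It remains to show that $R_n\le CR_{n+1}$. Let $I$ be the set in (10) at the index $n$.

If $n+2\in I$, then (11) and (D1) give
$$R_n\asymp|c_{n+2}|\le w_{n+1,n+2}=3R_{n+1}.$$

If $n+2\notin I$, expand $R_nv_{n+2}$ in the basis formed by $v_{n+1}$ and the $v_m$, $m\in I$. By Cramer's rule, (D1) and (11), the coefficient of $v_m$ has modulus
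$$R_n\frac{D(\{n+1,n+2\}\cup(I\setminus\{m\}))}{D(\{n+1\}\cup I)}\asymp|c_m|\le3w_{n+2,m}.$$
Thus $R_nv_{n+2}\in CP_{n+2}+\mathbb Rv_{n+1}$, and again $R_n\le CR_{n+1}$. This proves (12).

**Step 5: the volume count.** Put $p_{n,m}=w_{n,m}e^{\theta mh}\pi v_m$. Let $Y_n$ be the largest absolute determinant formed from $d-1$ of the vectors $p_{n,m}$. For inactive $n$ we have $Y_n=Y_{n+1}$. For active $n$, suppose that
$$R_ne^{\theta(n+1)h}\pi v_{n+1}=\sum_m\zeta_m\,p_{n+1,m},\qquad\sum_m|\zeta_m|\le\Lambda,$$
with $\Lambda\ge1$. The new vector occurs at most once in a nonzero determinant, so multilinearity gives $Y_n\le3^{d-1}\Lambda Y_{n+1}$.

In the situation of Step 4, we may take $\Lambda=C$. This follows from (12), because all generators of $P_{n+1}$ have $m>n+1$.

There are exactly $b(T)$ other active indices $n<T$. For these, expand $R_n\pi v_{n+1}$ in the basis $\pi v_m$, $m\in I$, with $I$ from (10). By (D2) and (11), the coefficient of $\pi v_m$ has modulus
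$$R_n\frac{W(I_m)}{W(I)}\le C(m-n)|c_m|\le C(m-n)\,w_{n+1,m}.$$
Hence $|\zeta_m|\le C(m-n)e^{-\theta(m-n-1)h}\le C/(\theta h)$, and we may take $\Lambda=C/(\theta h)$. Altogether,
$$Y_0\le C^{a(T)}(\theta h)^{-b(T)}\,Y_T.$$

The polytope $P_0$ contains a ball that does not depend on $T$. The largest determinant of points of $\pi P_0$ is attained at its generators, and $e^{\theta mh}\ge1$. So $Y_0$ is bounded below by a positive number independent of $T$.

Finally, $\pi v_{T+j}=e^{-F'Th}\pi v_j$, where $F'$ is the lower right $(d-1)\times(d-1)$ block of $F$. Since $\operatorname{tr}F'=H$, we get $Y_T\le C'e^{((d-1)\theta-H)Th}$. Taking logarithms proves (8) for real eigenvalues.

**Step 6: complex eigenvalues.** Now $G=\operatorname{Re}\lambda_2$. Use a complex bidiagonal form whose last two diagonal entries are $\lambda_1,\lambda_2$. Keep only the last two coordinates and call them $(y_1,y_2)$. They evolve on their own, and the impulse in (2) changes only $y_2$. Free motion for a time $s$ replaces $y_1$ by
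$$e^{\lambda_1s}y_1+E(s)y_2,\qquad E(s)=\int_0^se^{\lambda_1r+\lambda_2(s-r)}dr.$$
We have $|E(h)|\ge h/2$ for small $h$, and $|E(-s)|\le se^{-Gs}$ for $s\ge0$.

Consider a free motion in continuous time, and let $\mu=\max(|y_1(s)|,|y_1(s+h)|)$ for some $s\ge h$. Then $|y_2(s)|\le C\mu/h$. Running the motion backwards from time $s$ gives
$$|y_1(0)|\le C\,(s/h)\,e^{-Gs}\mu. \tag{13}$$

Start from a state with $\|x(0)\|\le1$ and $y_1\ne0$. Put $m=0$, and deliver at grid point $0$ if the plant is served there. While $m<T$, repeat the following move.

Let $n$ be the smaller of $T$ and the first active index after $m$. Choose $m'\in\{n,n+1\}$ at which the free motion following grid point $m$ has the larger $|y_1|$. Withhold all packets strictly between $m$ and $m'$. Deliver at $m'$ if the plant is served there, and replace $m$ by $m'$.

The resulting signal extends to one in $\mathcal D$. By (13), a move with $n=m+1$ multiplies $|y_1|$ by at least $e^{G(m'-m)h}/C$. Since $s\le e^{\theta s}/\theta$, any move multiplies it by at least $\theta h\,e^{(G-\theta)(m'-m)h}/C$.

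There are at most $a(T)+1$ moves. If $m+1<n<T$, then $n$ begins a maximal interval of active indices. So at most $b(T)+1$ moves have $n>m+1$. The process ends at $T$ or $T+1$, and $|y_1|$ is uniformly bounded. This gives (8). ∎

### 7.4 Proof of Proposition 1

In the notation of Section 7.1, we have $z_1=e^{-2\tau}$, $z_2=e^{-(1+\mathrm i)\tau}$ and $z_3=\bar z_2$. Thus
$$f[z_1,z_2]=\frac{(-1+\mathrm i)e^\tau}{e^{-\mathrm i\tau}-e^{-\tau}},\qquad 
f[z_1,z_2,z_3]=\frac{\operatorname{Im}f[z_1,z_2]}{\operatorname{Im}z_2}=-\frac{e^{2\tau}(\cos\tau-\sin\tau-e^{-\tau})}{\sin\tau\,|e^{-\mathrm i\tau}-e^{-\tau}|^2}.$$
The last numerator has a zero within $o(1)$ of $\pi/4+k\pi$ as $k\to\infty$, and the values of $\tau$ near these zeros are separated.

Choose a multiple $\tau$ of $\Delta$ in $[L-C_1-5,\,L-C_1]$ that lies within $\Delta$ of such a zero. By (7),
$$\Delta\|V_\tau^{-1}FV_\tau\|_1\le C(\Delta e^\tau+\Delta^2e^{2\tau})\le C(e^{-C_1}+e^{-2C_1}).$$
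So (6) holds if $C_1$ is large. By Lemma 1, each channel can serve $\tau/\Delta$ plants in round robin. ∎

### 7.5 Proof of Theorem 2

(a) Keep only the non-Schur parts. Then each $A_i$ is invertible, and each pair is controllable with dimension $d_i\le d$. Plants with $d_i=0$ need no service. It is convenient to allow negative slots and to shift time at the end.

The vector $\xi_i=A_i^{-t}x_i(t)$ is constant in open loop. An input $u$ delivered in slot $t$ adds $A_i^{-t-1}B_iu$ to it. For a finite set $J$ of slots, put
$$E_i(J)=\sum_{t\in J}A_i^{-t-1}\operatorname{im}B_i.$$
Say that plant $i$ is *aimed at* $J$ if $\xi_i\in E_i(J)$. Call $J$ *good* if $\dim E_i(J)\ge\min(|J|,d_i)$ for all $i$.

*If $J$ is good, then so is $J\cup\{t\}$ for all sufficiently negative $t$.* Suppose otherwise. Then, for some $i$, a nonzero vector $c$ orthogonal to $E_i(J)$ satisfies $c^\top A_i^sB_i=0$ for infinitely many $s\ge0$. The sequence $\|c^\top A_i^sB_i\|^2$ has the form in Fact 2, with the matrix $A_i\otimes A_i$. So it vanishes on an infinite progression, say with difference $p$.

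The eigenvalues of $A_i$ are nonzero, and distinct ones have distinct $p$-th powers. Hence $A_i$ is a polynomial in $A_i^p$, and $(A_i^p,B_i)$ is controllable. This forces $c=0$, a contradiction.

We now prove the following by induction on $k=0,\dots,d-1$.

> Let $J$ be good with $|J|=d-1-k$, and let $s$ be any slot not later than the slots of $J$. There is a procedure that occupies a fixed finite interval before $s$ and has this property. Given any pool of $k\ell+1$ plants, it sends inputs only to the pool, and ends by naming one of them that is aimed at $J$. The plant named is determined by the acknowledgements.

In both the base case and the inductive step, choose consecutive slots $t_0<\dots<t_\ell<s$ such that every $J\cup\{t_j\}$ is good.

For $k=0$, the space $E_i(J\cup\{t_j\})$ is the whole state space. Serve the one plant of the pool in all these slots. In each slot, send an input that moves $\xi_i$ into $E_i(J)$ if it is delivered. At least one input is delivered.

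For $k\ge1$, place the procedures for the $\ell+1$ sets $J\cup\{t_j\}$ in disjoint intervals before $t_0$. Run each of them on $(k-1)\ell+1$ plants of the pool that the earlier ones did not name. This is possible because at most $\ell$ plants have been set aside. A plant that is set aside receives no input, so it stays aimed.

We obtain distinct plants $i_0,\dots,i_\ell$, with $i_j$ aimed at $J\cup\{t_j\}$. In slot $t_j$, send plant $i_j$ an input that moves $\xi_{i_j}$ into $E_{i_j}(J)$. One of these $\ell+1$ consecutive packets is delivered. Name the first plant whose packet is acknowledged. This completes the induction. All inputs can be chosen as linear functions of the current state of the plant served.

For $k=d-1$ and $J=\emptyset$, the named plant has $\xi_i=0$. Repeat this procedure, shifted in time, on plants that no earlier repetition has named. Stop when at most $\ell(d-1)$ plants remain.

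(b) For necessity, apply a stabilizing design for the whole NCS, with the missing plants simulated inside the controllers from zero initial states.

For sufficiency, first run (a). It lasts a fixed time and uses finitely many linear gains, so it increases $\|x\|$ by at most a fixed factor. The plants that it zeroes then decay exponentially without service. For the remaining plants, which are known from the acknowledgements, start their own stabilizing design. A shifted admissible signal is admissible, and there are only finitely many possible remaining sets. Hence a common $\mathcal{KL}$ bound holds. ∎
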